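# SPANNING TREES IN INFINITE GRAPHS: ROUNDING, PACKING, AND DEGREE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear programming relaxation of spanning trees in countable graphs, where a tree must join any two nodes by a finite path. We show that every fractional spanning tree agrees, within a factor $1\pm\varepsilon$ on every edge, with the edge probabilities of a random spanning tree. The degrees of this tree exceed the rounded-up fractional degrees by at most two. Here $\varepsilon>0$ is arbitrary, but it cannot be zero. It follows that the fractional tree-packing formula of Nash-Williams and Tutte holds, as a supremum, in every countable graph with arbitrary capacities, although its integral form is known to fail. For locally finite graphs, and with no requirement on edge probabilities or cost, we lower the degree excess to one, which is best possible. To do so we extend Win's toughness theorem to locally finite graphs. As an application, every connected, locally finite, vertex-transitive graph with at most two ends has a spanning tree of maximum degree at most three.

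**Key words.** spanning trees, infinite graphs, infinite-dimensional linear programming, tree packing, degree constraints

**MSC codes.** 90C27, 90C48, 05C63, 05C05

## 1. Introduction.

Much of what is known about spanning trees in finite graphs comes from linear programming. Edmonds [6] described their convex hull, and Nash-Williams [15] and Tutte [20] determined how many of them can be packed into a graph. Goemans [10] and Singh and Lau [19] showed that a fractional tree can be rounded with almost no increase in degrees. These results make it possible to handle side constraints, for which greedy methods are not enough.

In an infinite graph, the natural approach is to solve finite problems and pass to a limit. But a limit of spanning trees need not be connected. Ryan, Smith, and Epelman [17] meet this obstacle in their study of minimum spanning trees. They prove that the set of spanning trees of a locally finite graph is closed if every edge lies in finitely many cycles. Without some such condition, classical theorems can fail badly. Aharoni and Thomassen [2] constructed countable graphs of arbitrarily high finite edge-connectivity that do not contain two edge-disjoint spanning trees.

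The usual response is to let trees connect through points at infinity. A message cannot be sent through such a point, so, like [17], we require finite paths. This raises three questions.

(Q1) Which linear inequalities describe the spanning trees of an infinite graph, and can their solutions be rounded to trees?

(Q2) Does a min-max formula for packing spanning trees survive the example of [2]?

(Q3) How much must node degrees increase in the rounding?

We consider nonnegative edge vectors $x$ satisfying two conditions.

(C1) *Forest inequalities:* for every finite nonempty set $U$ of nodes, the edges inside $U$ have total value at most $|U|-1$.

(C2) *Partition inequalities:* for every partition of the nodes into a finite number $p$ of nonempty classes, the edges between classes have total value at least $p-1$.

In (C2), the classes and the set of edges between them may be infinite. Our main result, Theorem 4.3, shows that in any countable graph such an $x$ can be rounded to a random spanning tree $T$ with
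$$(1-\varepsilon)x_e\le \Pr(e\in T)\le(1+\varepsilon)x_e\quad\text{for every edge } e.$$
We also show that the extreme points of this system are exactly the spanning trees (Theorem 5.1). This answers (Q1).

The answer to (Q2) is that the finite formula for fractional packing holds in every countable graph (Theorem 5.3), though the supremum need not be attained. In particular, every $2k$-edge-connected countable graph, including those of [2], has fractional packings of every value below $k$.

Regarding (Q3), let $b_v$ be the total value of $x$ at node $v$, rounded up. The random tree has degrees at most $b_v+2$, which extends Goemans's theorem with an arbitrarily small loss in cost (Corollary 5.2). For locally finite graphs, a different argument gives a tree with degrees at most $b_v+1$ (Corollary 6.3). That bound is best possible, but we obtain it without a cost guarantee.

**Related work.** Oxley [16] refuted a conjecture of Nash-Williams that the integral packing theorem extends to countable graphs. Tutte [20] had proved a version for locally finite graphs in which the subgraphs need only meet every finite cut. This is now usually expressed through topological spanning trees [5, Chapter 8]. Packings of ordinary spanning trees have been found under restrictions on the ends [12] and in certain rayless graphs [3]. Measurable analogues are developed in [4]. We know of no earlier min-max formula for packing ordinary spanning trees that covers all countable graphs. The corresponding problem for paths is treated in [1].

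Our rounding starts from Tutte's idea of taking limits over finite contractions. It then joins the components of the limit by adding edges with small probability. Lyons, Peres, and Schramm [13] used such "sprinkling" to connect the free minimal spanning forest. Two further ingredients are needed here. One is a countability lemma for cuts of finite capacity (Lemma 3.1), and the other is an exchange step that controls degrees (Lemma 4.2).

For finite graphs, the degree condition in Section 6 is due to Win [21]; see [7] for nonuniform bounds and [8] for the related algorithm. Georgakopoulos [9, Proposition 1.16] deduced from it that finite connected vertex-transitive graphs have spanning trees of maximum degree at most three, answering a question of Benjamini. He reports that Li and Methuku found this independently. The classical proofs repeatedly exchange tree edges, which gives no control over connectedness in a limit. We use a circulation on a normal spanning tree instead.

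**Organization of the paper.** Section 2 defines the relaxation and records the finite results we use. Section 3 rounds a fractional tree to a forest, and Section 4 turns the forest into a tree. Section 5 derives the polyhedral and packing theorems. Section 6 proves the sharp degree bound, and Section 7 applies it to vertex-transitive graphs. Section 8 lists what remains open.

## 2. The spanning tree relaxation.

**2.1. Basic definitions.** The following assumption is in force throughout.

ASSUMPTION 1. *The graph $G=(V,E)$ is simple and connected, and $V$ is countably infinite.* ◁

Nodes may have infinite degree until Section 6. All paths and cycles are finite. We identify an edge set $F$ with the graph $(V,F)$, so isolated nodes count as components. A *forest* is an acyclic edge set, and a *spanning tree* is a connected forest.

For $S\subseteq V$, let $E[S]$ be the set of edges with both ends in $S$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. We write $\delta(v)$ for $\delta(\{v\})$. A *finite partition* $\mathcal P$ is a partition of $V$ into finitely many nonempty classes, and $\delta(\mathcal P)$ is the set of edges joining different classes. For $x:E\to[0,\infty)$ and $A\subseteq E$, put $x(A):=\sum_{e\in A}x_e\in[0,\infty]$. We set $\lceil\infty\rceil=\infty$.

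Edge sets are points of $\{0,1\}^E$, which is compact and metrizable in the product topology. The spanning trees form a Borel subset. A *random spanning tree* is a random element of this subset.

**2.2. Formal statement of the relaxation.** Conditions (C1) and (C2) read
$$x(E[U])\le |U|-1\quad\text{for all finite nonempty }U\subseteq V,\tag{C1}$$
$$x(\delta(\mathcal P))\ge|\mathcal P|-1\quad\text{for all finite partitions }\mathcal P.\tag{C2}$$
Let $P(G)$ be the set of $x:E\to[0,\infty)$ satisfying both. We call its elements *fractional spanning trees*. It contains the incidence vector of every spanning tree, and hence the vector of edge probabilities of every random spanning tree.

EXAMPLE 1. In the one-way infinite ladder, let $x$ be $1$ on the two rails and $0$ on the rungs. This is a limit of spanning trees, obtained by sending a single rung to infinity. It satisfies every partition inequality that involves finitely many edges, but it violates the one for the partition into the two rails. Thus $P(G)$ need not be closed, and the inequalities with infinitely many terms are needed. ◁

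**2.3. Results on finite graphs.** Let $H$ be a finite loopless multigraph on $n$ nodes. We use two theorems.

- *Edmonds* [6]. A vector $z\ge0$ is a convex combination of spanning trees of $H$ if and only if it satisfies (C1) and its entries sum to $n-1$.
- *Singh and Lau* [19]. Suppose $z$ is such a vector and $z(\delta(v))\le b_v$ for integers $b_v$ prescribed at some of the nodes. Then for every cost vector $c$ there is a spanning tree of cost at most $c\cdot z$ with degree at most $b_v+1$ at those nodes.

The costs may have either sign, since all spanning trees have the same size. We need the following standard consequence.

PROPOSITION 2.1. *Let $0\le\ell\le u$ be edge vectors of $H$, where $\ell$ satisfies (C1) and $u$ satisfies (C2). Let integers $b_v\ge u(\delta(v))$ be prescribed at some nodes. Then $H$ has a random spanning tree with edge probabilities between $\ell$ and $u$ and with degree at most $b_v+1$ at those nodes.*

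*Proof.* Choose $z$ maximal subject to $\ell\le z\le u$ and (C1). Call $U$ tight if $z(E[U])=|U|-1$. Singletons are tight, and by supermodularity so is the union of two intersecting tight sets. Hence the maximal tight sets form a partition $\mathcal P$. Maximality of $z$ gives $z=u$ on $\delta(\mathcal P)$. The entries of $z$ therefore sum to at least $(n-|\mathcal P|)+(|\mathcal P|-1)=n-1$, and equality holds by (C1).

By the two theorems above, no linear function strictly separates $z$ from the spanning trees that obey the bounds $b_v+1$. So $z$ is a convex combination of those trees. ∎

## 3. Rounding to a forest.

In this section and the next, we work with separate lower and upper bounds.

ASSUMPTION 2. *The vectors $\ell,u:E\to[0,\infty)$ satisfy $\ell\le u$. Moreover, $\ell$ satisfies (C1) and $u$ satisfies (C2).* ◁

Let $V_0:=\{v: u(\delta(v))<\infty\}$ and $b_v:=\lceil u(\delta(v))\rceil$. Define
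$$\mathcal A:=\{S\subseteq V: u(\delta(S))<\infty\}.$$
This family is closed under complements and finite unions. We call its members other than $\emptyset$ and $V$ *light*. An edge set is *nearly connected* if it meets $\delta(S)$ for every light $S$.

A light set can have infinitely many boundary edges, so there might appear to be uncountably many light sets. The partition inequalities rule this out.

LEMMA 3.1. *The family $\mathcal A$ is countable.*

*Proof.* For each $S\in\mathcal A$, choose a finite set $B(S)\subseteq\delta(S)$ with $u(\delta(S)\setminus B(S))<1/2$. If $B(S)=B(S')$, then
$$u(\delta(S\triangle S'))=u(\delta(S)\triangle\delta(S'))<1.$$
By (C2), the set $S\triangle S'$ is $\emptyset$ or $V$. Thus $B$ is an at most two-to-one map into the countable family of finite subsets of $E$. ∎

PROPOSITION 3.2. *Under Assumptions 1 and 2, there is a random forest $F$ with $\ell_e\le\Pr(e\in F)\le u_e$ for all $e$. Almost surely, $F$ is nearly connected and $\deg_F(v)\le b_v+1$ for all $v\in V_0$.*

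*Proof.* List $\mathcal A$ as $S_1,S_2,\dots$, allowing repetitions. Let $\mathcal P_n$ be the finite partition generated by $S_1,\dots,S_n$, so that $u(\delta(\mathcal P_n))<\infty$. Choose finite sets $V_n$ increasing to $V$ such that $V_n$ meets every class of $\mathcal P_n$ and
$$u\big(\delta(\mathcal P_n)\setminus E[V_n]\big)\le 1/n.\tag{3.1}$$
Form a multigraph $H_n$ on $V_n$ with three kinds of edges.

- The *real* edges are those of $E[V_n]$, with bounds $\ell_e$ and $u_e$.
- Any two nodes in the same class of $\mathcal P_n$ are joined by an *inner* edge, with bounds $0$ and $1$.
- For any two classes, one *outer* edge joins a node of the first to a node of the second. Its lower bound is $0$. Its upper bound is the total $u$-value of the edges of $E\setminus E[V_n]$ between the two classes.

The lower bounds satisfy (C1) in $H_n$. To check (C2) for the upper bounds, let $\mathcal Q$ be a partition of $V_n$. Obtain $\mathcal Q'$ by repeatedly merging classes joined by an inner edge. At least $|\mathcal Q|-|\mathcal Q'|$ inner edges cross $\mathcal Q$. Moreover, $\mathcal Q'$ is the restriction to $V_n$ of a coarsening $\mathcal Q''$ of $\mathcal P_n$ with $|\mathcal Q''|=|\mathcal Q'|$. The real and outer edges crossing $\mathcal Q'$ have total upper bound $u(\delta(\mathcal Q''))\ge|\mathcal Q'|-1$, and they also cross $\mathcal Q$. Adding the two contributions gives (C2).

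If $\{v\}$ is a class of $\mathcal P_n$, then $v$ meets no inner edge, and the upper bounds at $v$ sum to $u(\delta(v))$. Apply Proposition 2.1 with the bound $b_v$ at each such node. Let $F_n$ be the set of real edges of the resulting random tree.

By (3.1), the tree uses an outer edge with probability at most $1/n$. If $S$ is a light set among $S_1,\dots,S_n$, the tree has an edge leaving $S\cap V_n$, and this edge is not inner. Hence
$$\Pr(F_n\cap\delta(S)=\emptyset)\le 1/n.\tag{3.2}$$

By compactness, a subsequence of the $F_n$ converges in distribution to some $F$. Along it, the probability of any event determined by finitely many edges converges. This gives the bounds on $\Pr(e\in F)$ and shows that $F$ is almost surely a forest. It also gives the degree bounds, because each $v\in V_0$ is a singleton class of $\mathcal P_n$ for all large $n$.

Finally, fix a light $S$ and $\eta>0$. Choose a finite $B\subseteq\delta(S)$ with $u(\delta(S)\setminus B)<\eta$. Since $\Pr(e\in F_n)\le u_e$, inequality (3.2) gives $\Pr(F_n\cap B=\emptyset)\le 1/n+\eta$ for large $n$. Therefore
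$$\Pr(F\cap\delta(S)=\emptyset)\le\Pr(F\cap B=\emptyset)\le\eta.$$
So $F$ meets $\delta(S)$ almost surely. By Lemma 3.1, this holds almost surely for all light $S$ at once. ∎

## 4. The linking algorithm.

The forest of Proposition 3.2 can have infinitely many components. We connect its nodes, one at a time, to a fixed root $r$.

Let $G/F$ be the multigraph obtained by contracting each component of a forest $F$ and discarding loops. If $r$ and $v$ lie in different components, a *link to $v$* is the edge set of a path in $G/F$ between those components. A link *touches* the ends of its edges in $G$.

**Algorithm 4.1** Linking algorithm

1. **Input:** Vectors $\ell,u$ as in Assumption 2, a number $\varepsilon\in(0,1)$, and an enumeration $v_1,v_2,\dots$ of $V$.
2. **Initialize:** Draw $F$ from Proposition 3.2 and set $Z\leftarrow\emptyset$.
3. **for** $k=1,2,\dots$, if $v_k$ is not joined to $r$ in $F$, **do** steps 4 and 5.
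4. **Draw a link:** Draw a link $\Gamma$ to $v_k$ from Lemma 4.1, with $\eta=\varepsilon2^{-k-1}$.
5. **Insert it:** Replace $F$ by the forest $F'$ of Lemma 4.2. Add to $Z$ the nodes of $V_0$ touched by $\Gamma$.

This is a construction, and we do not claim that each step is a finite computation.

**4.1. Some preliminaries.** We first show that a link can be drawn so that any given edge is rarely used.

LEMMA 4.1. *Let $F$ be a nearly connected forest in which $v$ is not joined to $r$. Let $Z\subseteq V_0$ be finite and let $\eta>0$. There is a random link $\Gamma$ to $v$ that takes finitely many values, never touches $Z$, and satisfies*
$$\Pr(e\in\Gamma)\le\eta u_e\quad(e\in E),\qquad \Pr(\Gamma\text{ touches }w)\le\eta\quad(w\in V_0).$$

*Proof.* We claim that whenever $A\subseteq E$ and $u(A)<\infty$, there is a random link to $v$ that takes finitely many values, avoids $A$, and has edge probabilities at most $u$.

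Let $E_m$ consist of the first $m$ edges in an enumeration of $E$. Consider the finite network in $G/F$ formed by $E_m\setminus A$, with capacities $u$. If for some $m$ it carries a unit flow from the component of $r$ to that of $v$, a path decomposition of the flow proves the claim.

Otherwise, the max-flow min-cut theorem gives for each $m$ a union $S_m$ of components of $F$ with
$$r\in S_m,\qquad v\notin S_m,\qquad u\big((\delta(S_m)\cap E_m)\setminus A\big)<1.$$
A subsequence of the $S_m$ converges pointwise to a set $S$. This set is again a union of components that contains $r$ but not $v$. Fatou's lemma gives $u(\delta(S)\setminus A)\le1$. Thus $S$ is light and $F\cap\delta(S)=\emptyset$, a contradiction. The claim follows.

Now apply the claim $N\ge1/\eta$ times. Let $A_1$ be the set of edges incident with $Z$. Given $A_j$, let $\Gamma_j$ be the resulting random link, and let $B_j$ be the finite set of edges it can use. Obtain $A_{j+1}$ from $A_j$ by adding $B_j$ and all edges at those nodes of $V_0$ that are incident with $B_j$. Then $u(A_{j+1})<\infty$.

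Each edge lies in at most one $B_j$, and each node of $V_0$ is incident with at most one $B_j$. So we may take $\Gamma=\Gamma_J$ for an independent uniform index $J\in\{1,\dots,N\}$. ∎

A link that enters and leaves a component at the same node adds two to the degree of that node. The next lemma recovers one unit.

LEMMA 4.2. *Let $F$ be a nearly connected forest with finite degree at every node of $V_0$, and let $\Gamma$ be a link to $v$. There is a nearly connected forest $F'\subseteq F\cup\Gamma$ such that:*

(a) *the component of $r$ in $F'$ contains $v$ and every edge of the component of $r$ in $F$;*

(b) *every edge of $F\setminus F'$ has an end in $V_0$ that is touched by $\Gamma$;*

(c) *$\deg_{F'}(w)\le\deg_F(w)+1$ for every $w\in V_0$.*

*Proof.* Let $\Gamma$ have edges $e_1,\dots,e_m$ and pass through components $K_0,\dots,K_m$, where $r\in K_0$ and $v\in K_m$. Starting with $F_0=F$, we construct nearly connected forests $F_1,\dots,F_m$. Just before step $i$, the end of $e_i$ in $K_{i-1}$ will be joined to $r$, and $K_i,\dots,K_m$ will still be components.

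Let $w$ be the end of $e_i$ in $K_i$. Put $F_i:=F_{i-1}+e_i$, unless $i<m$ and $w$ is a node of $V_0$ that is also an end of $e_{i+1}$. In that exceptional case, let $g_1,\dots,g_t$ be the edges of $F_{i-1}$ at $w$. We claim that $F_{i-1}+e_i-g_j$ is nearly connected for some $j$, and we take this forest as $F_i$.

Suppose the claim fails. Then for each $j$ there is a light set $S_j$ with
$$(F_{i-1}+e_i)\cap\delta(S_j)=\{g_j\}.$$
Taking complements if needed, assume $w\notin S_j$. The path from $r$ to $w$ through $e_i$ avoids $g_j$, so $r\notin S_j$. Since $w\in V_0$, the set
$$S:=\{w\}\cup S_1\cup\dots\cup S_t$$
is light. An edge of $F_{i-1}$ in $\delta(S)$ is incident with $w$ or lies in some $\delta(S_j)$. In either case it is one of the $g_j$. But each $g_j$ has both ends in $S$. Hence $F_{i-1}$ misses $\delta(S)$, a contradiction.

In both cases, the end of $e_{i+1}$ in $K_i$ is joined to $r$ in $F_i$, so the construction can continue. Take $F':=F_m$. Edges are deleted only from $K_1,\dots,K_{m-1}$, and one is deleted at each node of $V_0$ that receives two edges of $\Gamma$. This gives (a)–(c). ∎

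**4.2. The rounding theorem.** The two lemmas give our main result.

THEOREM 4.3. *Suppose $G$ is countable and connected (Assumption 1), and $0\le\ell\le u$, where $\ell$ satisfies (C1) and $u$ satisfies (C2) (Assumption 2). For every $\varepsilon\in(0,1)$ there is a random spanning tree $T$ such that*
$$(1-\varepsilon)\ell_e\le\Pr(e\in T)\le(1+\varepsilon)u_e\quad\text{for all }e\in E$$
*and, almost surely,*
$$\deg_T(v)\le\lceil u(\delta(v))\rceil+2\quad\text{for all }v\in V.$$
*At each node where this bound is finite, equality has probability at most $\varepsilon$.*

*Proof.* Run Algorithm 4.1. Let $F^0$ be the initial forest and $F^k$ the forest after iteration $k$.

All choices can be made measurably. In the claim of Lemma 4.1, use the least suitable $m$ and a path decomposition fixed in advance for each of the countably many possible finite networks. In Lemma 4.2, delete the first suitable edge. Being nearly connected is a Borel condition by Lemma 3.1.

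By Lemma 4.2(a), the components of $r$ in $F^0,F^1,\dots$ form an increasing sequence of trees, and the component in $F^k$ contains $v_k$. Their union $T$ is therefore a spanning tree.

Because links avoid $Z$, a node $v\in V_0$ is touched by at most one link. Its degree can increase only at that iteration, and then by at most one. Hence $\deg_T(v)\le b_v+2$, with equality only if $v$ is touched. By Lemma 4.1,
$$\Pr(v\text{ is ever touched}\mid F^0)\le\sum_{k\ge1}\varepsilon2^{-k-1}=\varepsilon/2.\tag{4.1}$$
This proves the assertions about degrees.

Every edge of $T$ lies in $F^0$ or in a link, so $\Pr(e\in T)\le u_e+\varepsilon u_e/2$. Conversely, an edge of $F^0$ that is never deleted belongs to $T$. By Lemma 4.2(b) and (4.1), its conditional probability of being deleted is at most $\varepsilon$. Therefore
$$\Pr(e\in T)\ge(1-\varepsilon)\Pr(e\in F^0)\ge(1-\varepsilon)\ell_e.\qquad ∎$$

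The error term cannot be removed, even in graphs of maximum degree three.

EXAMPLE 2. Take disjoint rays $p_1p_2\dots$ and $q_1q_2\dots$, with $x=1$ on their edges. For each $n$, add a node $m_n$ joined to $p_n$ and $q_n$ by edges with $x=1/2$. As an average of two forests, $x$ satisfies (C1).

Form a random spanning tree as follows. Keep both rays and choose a uniform index $J\in\{1,\dots,N\}$. Keep both edges at $m_J$, and one uniformly random edge at every other $m_n$. The edge probabilities are at most $(1+1/N)x$. Letting $N\to\infty$ shows that $x$ satisfies (C2).

However, no random spanning tree has edge probabilities at most $x$. Each $m_n$ would have expected degree at most one, so almost surely all the $m_n$ would be leaves. The two rays would then not be joined. ◁

## 5. Exactness of the relaxation.

**5.1. Extreme points and optimal values.** The next theorem answers (Q1).

THEOREM 5.1. *Suppose $G$ is countable and connected (Assumption 1).*

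(i) *A vector $x\ge0$ lies in $P(G)$ if and only if, for every $\varepsilon\in(0,1)$, some random spanning tree has edge probabilities between $(1-\varepsilon)x$ and $(1+\varepsilon)x$.*

(ii) *The extreme points of $P(G)$ are exactly the incidence vectors of spanning trees.*

*Proof.* For (i), one direction is Theorem 4.3 with $\ell=u=x$. For the other, $(1-\varepsilon)x$ satisfies (C1) and $(1+\varepsilon)x$ satisfies (C2), and we let $\varepsilon\to0$.

For (ii), note that $P(G)\subseteq[0,1]^E$ by (C1). Its integral points are the forests that meet every cut, that is, the spanning trees. These points are extreme.

Now suppose $x\in P(G)$ and $0<x_e<1$. Take $F$ from Proposition 3.2 with $\ell=u=x$. Let $y^1$ and $y^0$ be its vectors of edge probabilities conditional on $e\in F$ and on $e\notin F$, respectively. Put $x^i:=(x+y^i)/2$. Then $x^0\ne x^1$ and $x=x_ex^1+(1-x_e)x^0$.

Both $x^i$ satisfy (C1). Consider a finite partition $\mathcal P$. If $x(\delta(\mathcal P))=\infty$, the same holds for $x^i$. Otherwise, every nonempty proper union of classes is light. Then $F$ is almost surely connected once the classes are contracted, so $y^i(\delta(\mathcal P))\ge|\mathcal P|-1$. Hence $x^0,x^1\in P(G)$, and $x$ is not extreme. ∎

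Since the error in Theorem 4.3 is multiplicative, it applies to costs that are not summable over $E$.

COROLLARY 5.2. *Let $x\in P(G)$ and $c:E\to\mathbb R$ satisfy $\sum_e|c_e|x_e<\infty$. For every $\eta>0$ there is a spanning tree $T$, with absolutely summable costs, such that*
$$c(T)\le\sum_e c_ex_e+\eta\qquad\text{and}\qquad\deg_T(v)\le\lceil x(\delta(v))\rceil+2\quad\text{for all }v.$$
*In particular, if $c$ is nonnegative or absolutely summable, the infimum of the cost over $P(G)$ equals its infimum over spanning trees.*

*Proof.* Apply Theorem 4.3 with $\ell=u=x$. Then $\sum_{e\in T}|c_e|$ has finite expectation, and the expectation of $c(T)$ is at most $\sum_ec_ex_e+\varepsilon\sum_e|c_e|x_e$. For small $\varepsilon$, some outcome has the stated properties. ∎

**5.2. Packing spanning trees.** Given capacities $u:E\to[0,\infty)$, a *fractional packing* is a finite Borel measure $\mu$ on the spanning trees such that $\mu\{T:e\in T\}\le u_e$ for every $e$. Its *value* is its total mass. This is the rate at which a source can broadcast by splitting its data among the trees.

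THEOREM 5.3. *Suppose $G$ is countable and connected (Assumption 1). For any capacities $u$, the supremum of the values of fractional packings equals*
$$\sigma:=\inf\left\{\frac{u(\delta(\mathcal P))}{|\mathcal P|-1}\;:\;\mathcal P\text{ a finite partition},\ |\mathcal P|\ge2\right\}\in[0,\infty].$$
*Every value $\lambda\in(0,\sigma)$ is achieved using only trees with $\deg_T(v)\le\lceil u(\delta(v))/\lambda\rceil+2$ for all $v$.*

*Proof.* Every spanning tree has at least $|\mathcal P|-1$ edges in $\delta(\mathcal P)$. Integrating this inequality shows that no value exceeds $\sigma$.

Given $\lambda\in(0,\sigma)$, choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\lambda\le\sigma$. Then $u/((1+\varepsilon)\lambda)$ satisfies (C2). Apply Theorem 4.3 to this vector with $\ell=0$, and multiply the distribution of $T$ by $\lambda$. ∎

This answers (Q2). In Example 2 with $u=x$, we have $\sigma=1$ and the supremum is not attained.

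If $G$ is $2k$-edge-connected and $u\equiv1$, then $|\delta(\mathcal P)|\ge k|\mathcal P|$ whenever $|\mathcal P|\ge2$, so $\sigma\ge k$. The graphs of [2] therefore have arbitrarily large fractional packings, although they lack two edge-disjoint spanning trees.

## 6. Sharp degree bounds.

We now set costs and edge probabilities aside and add the following hypothesis.

ASSUMPTION 3. *The graph $G$ is locally finite.* ◁

For a finite set $W\subseteq V$, let $\omega(G-W)$ be the number of components of $G-W$. Under Assumptions 1 and 3 this number is finite. We show that Win's theorem holds in this setting with no change in its constants.

THEOREM 6.1. *Suppose $G$ is connected and locally finite (Assumptions 1 and 3). Let $f:V\to\{2,3,\dots\}$ satisfy*
$$\omega(G-W)\le2+\sum_{w\in W}(f(w)-2)\quad\text{for all finite }W\subseteq V.\tag{6.1}$$
*Then $G$ has a spanning tree $T$ with $\deg_T(v)\le f(v)$ for all $v$.*

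The idea is to replace connectedness by a stronger property that is preserved under limits.

By a theorem of Jung [11] (see [5, Chapter 8]), every countable connected graph has a *normal* spanning tree. This is a rooted spanning tree such that every edge of the graph joins a node to one of its ancestors. Fix such a tree $N$ with root $r$. Let $p(v)$ be the parent of $v\ne r$, and let $D_v$ consist of $v$ and its descendants. By normality, every neighbor of $D_v$ outside $D_v$ is a proper ancestor of $v$.

Direct every edge of $G$, including those of $N$, from ancestor to descendant, and call the result a *down-arc*. A down-arc $(w,z)$ *covers* $v$ if $w\notin D_v$ and $z\in D_v$. Since $v$ has finitely many ancestors, each of finite degree, only finitely many down-arcs cover $v$. Put
$$\rho(r):=f(r)-1,\qquad \rho(v):=f(v)-2\quad(v\ne r).$$

LEMMA 6.2. *Under the hypotheses of Theorem 6.1, there are a set $A$ of down-arcs and a path or ray $Q$ of $N$ starting at $r$, possibly trivial, such that:*

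(a) *at most $\rho(w)$ arcs of $A$ leave each node $w$;*

(b) *every node lies on $Q$ or is covered by an arc of $A$.*

*Proof.* For $n\ge0$, let $L_n$ be the finite set of nodes of depth at most $n$ in $N$. Fix $n\ge1$. Let $\pi(z)$ be the last node of $L_n$ on the path of $N$ from $r$ to $z$.

Build a finite network whose nodes are those of $L_n$, a copy $w'$ of each $w\in L_{n-1}$, and one further node $s$. Its arcs are listed below.

| Arc | Present for | Lower bound | Upper bound |
|---|---|---|---|
| $(v,p(v))$ | $v\in L_n\setminus\{r\}$ | $1$ | $\infty$ |
| $(w,w')$ | $w\in L_{n-1}$ | $0$ | $\rho(w)$ |
| $(w',\pi(z))$ | each down-arc $(w,z)$ with $w\in L_{n-1}$ | $0$ | $\infty$ |
| $(r,s)$ | always | $0$ | $1$ |
| $(s,z)$ | $z\in L_n$ | $0$ | $\infty$ |

Hoffman's theorem [18, Chapter 11] gives an integral circulation within these bounds provided that, for every node set $Y$, the lower bounds entering $Y$ sum to at most the upper bounds leaving $Y$. We verify this condition.

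We may assume that no arc with infinite upper bound leaves $Y$. Then $X:=Y\cap L_n$ is closed under taking parents. Let $v_1,\dots,v_h$ be the nodes of $L_n\setminus X$ whose parents lie in $X$. The lower bounds entering $Y$ sum to $h$, so assume $h\ge1$. Then $r\in X$. Also $s\notin Y$, since otherwise $(s,v_1)$ would leave $Y$. Thus $(r,s)$ leaves $Y$.

The sets $D_{v_i}$ are connected, pairwise disjoint, and disjoint from $X$. Let $W$ be the union, over $i$, of the neighbors of $D_{v_i}$ outside $D_{v_i}$. By normality, $W\subseteq X\cap L_{n-1}$. Hence the $D_{v_i}$ are distinct components of $G-W$.

Each $w\in W$ has a down-arc $(w,z)$ with $z$ in some $D_{v_i}$. Then $\pi(z)\in D_{v_i}$, so $\pi(z)\notin Y$, which forces $w'\notin Y$. Thus $(w,w')$ leaves $Y$. The upper bounds leaving $Y$ therefore sum to at least $1+\sum_{w\in W}\rho(w)$.

If $r\in W$, this quantity is the right side of (6.1), and it is at least $\omega(G-W)\ge h$. If $r\notin W$, it is one less than the right side of (6.1). In that case $r$ lies in a further component, so $\omega(G-W)\ge h+1$. Hoffman's condition holds in both cases.

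Take an integral circulation. Let $A_n$ be the set of down-arcs whose network arcs carry flow. It satisfies (a). Let $Q_n$ be the path of $N$ from $r$ to the node that receives flow from $s$, or the trivial path if there is no such node.

For $v\in L_n\setminus\{r\}$, consider $D_v\cap L_n$ together with the copies of its nodes. Flow leaves this set along $(v,p(v))$, so flow also enters it. It can enter only along an arc $(s,z)$ with $z\in D_v$, or along the network arc of a down-arc that covers $v$. Thus $(A_n,Q_n)$ satisfies (b) on $L_n$.

Pass to a subsequence along which $A_n$ and the node set of $Q_n$ converge pointwise, to $A$ and $Q$. The set $Q$ contains $r$, is closed under taking parents, and is a chain in $N$. So it is a path or ray from $r$. Property (a) passes to the limit. So does (b), because only finitely many down-arcs cover a given node. ∎

*Proof of Theorem 6.1.* Take $A$ and $Q$ from Lemma 6.2. Form a digraph on $V$ from the arcs of $A$, the edges of $Q$ directed away from $r$, and the arcs $(v,p(v))$ for $v\notin Q$. Each node $v$ has out-degree at most $\rho(v)+1$.

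We show by induction on depth that every node $v$ is reachable from $r$. This is clear if $v\in Q$. Otherwise, some $(w,z)\in A$ covers $v$. The node $w$ is a proper ancestor of $v$, so it is reachable, and hence so is $z$. Since $v\notin Q$, no node of $D_v$ lies on $Q$. The parent arcs therefore lead from $z$ to $v$.

For each $v\ne r$, select the last arc of a shortest directed path from $r$ to $v$. The selected edges form a spanning tree. Its degree is at most $\rho(v)+2=f(v)$ at $v\neq r$, and at most $\rho(r)+1=f(r)$ at the root. ∎

COROLLARY 6.3. *Suppose $G$ is connected and locally finite, and $x\ge0$ satisfies (C2). Then the support of $x$ contains a spanning tree $T$ with*
$$\deg_T(v)\le\lceil x(\delta(v))\rceil+1\quad\text{for all }v.$$
*In particular, if $G$ is $k$-edge-connected, it has a spanning tree with $\deg_T(v)\le\lceil2\deg_G(v)/k\rceil+1$ for all $v$.*

*Proof.* By (C2), the support of $x$ is connected, so we may assume that it is all of $G$. Put $f(v):=\lceil x(\delta(v))\rceil+1$, which is at least $2$. For finite $W$, apply (C2) to the partition into the singletons of $W$ and the components of $G-W$. Every crossing edge meets $W$, so
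$$|W|+\omega(G-W)-1\le\sum_{w\in W}(f(w)-1).$$
This implies (6.1). For the last assertion, take $x\equiv2/k$. ∎

Example 3 below shows that the additive $1$ is needed.

## 7. An application: Symmetric networks.

Suppose a network looks the same from every node, that is, its graph is vertex-transitive. We ask how many connections each node needs in a spanning tree. We say that $G$ has *at most two ends* if $G-W$ has at most two infinite components for every finite $W$.

The next lemma is a known infinite form of a result of Mader [14].

LEMMA 7.1. *Let $G$ be infinite, connected, and vertex-transitive, with finite degree $d$. Then $|\delta(S)|\ge d$ for every finite nonempty $S\subseteq V$.*

*Proof.* The standard argument is given in Appendix A. ∎

THEOREM 7.2. *Suppose $G$ is connected and locally finite (Assumptions 1 and 3), is vertex-transitive, and has at most two ends. Then $G$ has a spanning tree of maximum degree at most three.*

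*Proof.* Let $d$ be the degree and let $W$ be finite. By Lemma 7.1, each finite component of $G-W$ sends at least $d$ edges to $W$. So there are at most $|W|$ finite components, and $\omega(G-W)\le|W|+2$. Apply Theorem 6.1 with $f\equiv3$. ∎

The theorem covers the Cayley graph of any one-ended group with respect to any finite generating set. The $4$-regular tree shows that the hypothesis on ends cannot be dropped.

EXAMPLE 3. Let $G$ be the Cartesian product of the $3$-regular tree with a $5$-cycle. It is vertex-transitive of degree $5$. A cut with a finite side has at least five edges by Lemma 7.1. A finite cut with two infinite sides has a whole copy of the $5$-cycle on each side, and these copies are joined by five edge-disjoint paths. So $G$ is $5$-edge-connected.

Thus $x\equiv2/5$ satisfies (C2), and $x(\delta(v))=2$ for all $v$. A spanning tree of maximum degree two would be a ray or a two-way infinite path. Neither can cover the three infinite components left after deleting one copy of the $5$-cycle. Hence Corollary 6.3 is best possible. ◁

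## 8. Conclusion.

The spanning trees of a countable graph need not form a closed set, yet they are exactly the extreme points of the relaxation (C1)–(C2). Requiring finite paths changes edge probabilities by only an arbitrarily small factor, and it does not change the fractional packing value. In locally finite graphs, it also leaves Win's degree condition unchanged.

We have not obtained the degree bound of Corollary 6.3 and the cost bound of Corollary 5.2 for the same tree. Doing so would extend the Singh–Lau theorem to locally finite graphs, up to an arbitrarily small loss in cost. Theorem 4.3 uses the second extra unit of degree with probability at most $\varepsilon$ at each node, but we do not know whether it can be avoided altogether.

A second open question is whether Theorem 5.3 has an analogue for arborescences in countable digraphs with real capacities. The proof of Lemma 3.1 uses symmetric differences of cuts and does not carry over to that setting.

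## Appendix A. Proof of Lemma 7.1.

Let $\lambda$ be the minimum of $|\delta(S)|$ over finite nonempty sets, and let $S$ be a minimizer of least size. Suppose an automorphism $\varphi$ satisfies $S\cap\varphi(S)\ne\emptyset$. Submodularity gives
$$|\delta(S\cap\varphi(S))|+|\delta(S\cup\varphi(S))|\le2\lambda.$$
Both terms are at least $\lambda$, so $S\cap\varphi(S)$ is a minimizer. By the choice of $S$, we get $\varphi(S)=S$.

Any node of $S$ can be sent to any other by an automorphism, and that automorphism must preserve $S$. Hence the subgraph induced by $S$ is regular, say of degree $d'$. We have $|S|\ge d'+1$ because $G$ is simple, and $d'\le d-1$ because $G$ is infinite and connected. Therefore
$$\lambda=|S|(d-d')\ge(d'+1)(d-d')\ge d.\qquad ∎$$

## REFERENCES

[1] R. Aharoni, E. Berger, A. Georgakopoulos, A. Perlstein, and P. Sprüssel, *The max-flow min-cut theorem for countable networks*, J. Combin. Theory Ser. B, 101 (2011), pp. 1–17.

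[2] R. Aharoni and C. Thomassen, *Infinite, highly connected digraphs with no two arc-disjoint spanning trees*, J. Graph Theory, 13 (1989), pp. 71–74.

[3] L. Aurichi, P. Magalhães Júnior, and R. S. Monteiro, *Kriesell's conjecture for infinite graphs*, arXiv:2609.11534, 2026.

[4] K. Bérczi, A. Imolay, and Á. Schweitzer, *Measurable matroids: Foundations and min–max theorems*, arXiv:2608.16464, 2026.

[5] R. Diestel, *Graph Theory*, 4th ed., Springer, 2010.

[6] J. Edmonds, *Matroids and the greedy algorithm*, Math. Programming, 1 (1971), pp. 127–136.

[7] M. N. Ellingham, Y. Nam, and H.-J. Voss, *Connected $(g,f)$-factors*, J. Graph Theory, 39 (2002), pp. 62–75.

[8] M. Fürer and B. Raghavachari, *Approximating the minimum-degree Steiner tree to within one of optimal*, J. Algorithms, 17 (1994), pp. 409–423.

[9] A. Georgakopoulos, *Asymptotic connectivity, hamiltonicity and toughness*, arXiv:2610.09992, 2026.

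[10] M. X. Goemans, *Minimum bounded degree spanning trees*, in Proc. 47th IEEE Symposium on Foundations of Computer Science, 2006, pp. 273–282.

[11] H. A. Jung, *Wurzelbäume und unendliche Wege in Graphen*, Math. Nachr., 41 (1969), pp. 1–22.

[12] F. Lehner, *On spanning tree packings of highly edge connected graphs*, J. Combin. Theory Ser. B, 105 (2014), pp. 93–126.

[13] R. Lyons, Y. Peres, and O. Schramm, *Minimal spanning forests*, Ann. Probab., 34 (2006), pp. 1665–1692.

[14] W. Mader, *Minimale $n$-fach kantenzusammenhängende Graphen*, Math. Ann., 191 (1971), pp. 21–28.

[15] C. St. J. A. Nash-Williams, *Edge-disjoint spanning trees of finite graphs*, J. London Math. Soc., 36 (1961), pp. 445–450.

[16] J. G. Oxley, *On a packing problem for infinite graphs and independence spaces*, J. Combin. Theory Ser. B, 26 (1979), pp. 123–130.

[17] C. T. Ryan, R. L. Smith, and M. A. Epelman, *Minimum spanning trees in infinite graphs: Theory and algorithms*, SIAM J. Optim., 34 (2024).

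[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[19] M. Singh and L. C. Lau, *Approximating minimum bounded degree spanning trees to within one of optimal*, J. ACM, 62 (2015), article 1.

[20] W. T. Tutte, *On the problem of decomposing a graph into $n$ connected factors*, J. London Math. Soc., 36 (1961), pp. 221–230.

[21] S. Win, *On a connection between the existence of $k$-trees and the toughness of a graph*, Graphs Combin., 5 (1989), pp. 201–205.
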